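# Weighted random incidence matrices: the complexity of exact moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing exactly the average of $\mathrm{Tr}\,M^k$, where $M$ is the incidence matrix of a weighted random graph on $N$ vertices: $M$ is symmetric with zero diagonal, and its entries above the diagonal are independent with a common law $\nu$. The enumeration algorithm of Bauer and Golinelli takes time $k^{(1+o(1))k}$. We compute the moment, as a polynomial in $N$ and in the moments of $\nu$, in time $\exp O(k^{2/3})$. In the other direction, when $\nu$ is part of the input, the computation is #P-hard, and under the randomized exponential time hypothesis it cannot be done in time $\exp(k^{1/2-\varepsilon})$. This holds already for $N\le\sqrt k$, where our algorithm attains the exponent $1/2$. Under the non-uniform hypothesis, $1/2$ is also the optimal exponent, for unrestricted $N$, among algorithms that read a precomputed table. The lower bounds do not apply to unweighted graphs.

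## 1 Introduction

The method of moments turns the spectral density of a random matrix into a sum over closed walks. When the matrix is large and the walks are short, few shapes survive and the sum can be done. At finite size every shape contributes, and it is natural to ask whether the exact sum can still be organized efficiently.

For Gaussian matrices it can: the moments obey the recursions of Harer and Zagier [2] and of Ledoux [3]. For other laws of the entries, the first correction in $1/N$ is known [4, 5]. As Enriquez and Ménard point out [5], the full expansion is not.

Bauer and Golinelli [1] met both sides of this question in their study of random graphs. In the limit of large $N$ with fixed average connectivity, they found a recursion that gives the moments in polynomial time. A recursion of the same kind holds for arbitrary edge weights [6], and the underlying walks on trees are further analysed in [7]. At finite $N$, they reported having no efficient way to count walks by their number of distinct edges. They listed instead all walks up to relabeling, a method that works for any law of the entries and that they applied also to random signs. The list has $k^{(1+o(1))k}$ items, and their computation stopped at $k=18$.

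We determine here how far this finite-size algorithm can be improved. Its cost can be lowered to $\exp O(k^{2/3})$ for every law, including that of the unweighted graph. However, a method that accepts an arbitrary law solves a #P-hard problem. Under the randomized exponential time hypothesis, such a method cannot have an exponent below $1/2$, and this value is attained for $N\le\sqrt k$. We know of no earlier subexponential algorithm, and of no earlier hardness result, for these moments.

The closest result is the theorem of Brightwell and Winkler [8] that counting the Eulerian circuits of a given graph is #P-complete. It concerns a single term of our sum. Our input contains no graph: there are two integers and one law on the line, and the sum runs over all graphs. The main task is to make that law select a prescribed graph. We do so modulo a prime, by showing that the surviving walks visit all their vertices equally often.

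Several tools are borrowed. The algorithm starts from a formal version of the supersymmetric representation, used for sparse matrices by Mirlin and Fyodorov [9]. Congruences for other circuit counts in graphs with multiple edges are studied by Panzer and Yeats [10]. Encoding a Boolean formula in integers of almost linear size, by changing an address one part at a time, is an idea used for scheduling problems by Chen, Jansen and Zhang [11]. We implement it with Beneš routing [12] and with Behrend's sets [13], whose use in reductions appears for instance in [14].

Section 2 defines the model and the computational problem. Section 3 gives the algorithm. Section 4 proves three congruences for closed walks, and Section 5 derives the lower bounds from them. The Appendix contains the choice of the auxiliary parameters.

## 2 The model

Let $\nu$ be a probability law with moments $m_0=1,m_1,m_2,\dots$ The $N\times N$ matrix $M$ is symmetric, $M_{ii}=0$, and the $M_{ij}$ with $i<j$ are independent with law $\nu$. The unweighted graph with edge probability $p$ has $m_r=p$ for all $r\ge1$. A bar denotes the average, and $k\ge2$ throughout.

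A *pattern* is a finite connected simple graph $G$ with a root $o$ and a positive integer $\mu_e$, the *multiplicity*, on each edge. The *load* of a vertex is the sum of the multiplicities of its edges. Let $w(G)$ be the number of closed walks from $o$ that cross each edge $e$ exactly $\mu_e$ times. Automorphisms are required to preserve the root and the multiplicities. They act freely on these walks, so $w(G)/|\mathrm{Aut}\,G|$ is an integer. It counts the "normalized $k$-plets" of [1] that have pattern $G$.

Grouping the terms of the trace by pattern gives
$$T_k(N;m):=\overline{\mathrm{Tr}\,M^k}=\sum_{n=2}^k N(N-1)\cdots(N-n+1)\,C_{k,n}(m),\tag{1}$$
$$C_{k,n}(m)=\sum_G\frac{w(G)}{|\mathrm{Aut}\,G|}\prod_e m_{\mu_e}.\tag{2}$$
The last sum is over isomorphism classes of patterns with $n$ vertices and $\sum_e\mu_e=k$. These polynomials make sense for any sequence $m$, and Eq. (1) is inverted by
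$$C_{k,n}(m)=\frac1{n!}\sum_{N=0}^n(-1)^{n-N}\binom nN T_k(N;m).\tag{3}$$

We shall use two classical identities. Put a variable $x_e$ on each edge of $G$, and let $X$ be the corresponding symmetric matrix. Let $D=\det(1-X)$, and let $D_o$ be the same determinant with the root deleted. Cramer's rule gives
$$w(G)=[x^\mu]\,(1-X)^{-1}_{oo}=[x^\mu]\,\frac{D_o}{D},\tag{4}$$
where brackets extract a coefficient. MacMahon's master theorem [15] reads
$$\frac1D=\sum_{(a_u)}\Big[\prod_u z_u^{a_u}\Big]\prod_u\Big(\sum_vX_{uv}z_v\Big)^{a_u},\tag{5}$$
with the sum over all families of non-negative integers.

The problem **Moment** is the following. The input consists of $k$ and $N$, in unary, and of a law $\nu$ on $\{0,1,\dots,k\}$ with rational probabilities. The output is the rational number $\overline{\mathrm{Tr}\,M^k}$. Thus $M$ is the incidence matrix of a random multigraph. All running times are understood up to a factor polynomial in the length of the input.

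Finally we recall some facts from complexity theory. Counting the solutions of a 3-CNF formula is #P-complete [16]. The *randomized exponential time hypothesis* (rETH) asserts that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $\ell$ variables in time $2^{\delta\ell}$. By the sparsification lemma [17] and the isolation lemma of [18], it implies the following.

> $(\ast)$ Satisfiability of 3-CNF formulas that have $\ell$ clauses and at most one solution cannot be decided in randomized time $2^{o(\ell)}$.

The *non-uniform hypothesis* makes the same assertion as rETH for the size of Boolean circuits. The two lemmas are reductions, so it implies $(\ast)$ for circuits.

## 3 Computation of moments

In this section we prove the following statement.

> **(I)** All the coefficients of $T_k(N;m)$, as a polynomial in $N,m_1,\dots,m_k$, can be computed in time $\exp O(k^{2/3})$. Moreover, **Moment** can be solved in time $k^{O(N)}$.

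Setting $m_r=p$, we obtain within the first bound the number of normalized $k$-plets with given numbers of vertices and edges, which is the table computed in [1].

### 3.1 Generating function

Attach to each site $i\le N$ two commuting variables $\bar z_i,z_i$ and two anticommuting variables $\bar\psi_i,\psi_i$. Every monomial is, up to sign, an ordered product of *site monomials* $\bar z_i^{\,a}z_i^{\,b}\bar\psi_i^{\,\epsilon}\psi_i^{\,\eta}$ with $\epsilon,\eta\in\{0,1\}$.

Define a linear form $\langle\cdot\rangle$, multiplicative over the sites, as follows. A site monomial has value $(-1)^\epsilon a!$ if $a=b$ and $\epsilon=\eta$, and value $0$ otherwise. At site $1$ only, the value is also $0$ when $\epsilon=\eta=1$.

By Eq. (5), $\langle\exp\sum M_{ij}\bar z_iz_j\rangle=1/\det(1-M)$ as a formal series. The coefficient of $\prod_{i\in S}\bar\psi_i\psi_i$ in $\exp\sum M_{ij}\bar\psi_i\psi_j$ is the principal minor $\det M_S$. The value of this second exponential is therefore $\sum_{S\not\ni1}(-1)^{|S|}\det M_S$, which is the determinant of $1-M$ with site $1$ deleted. The product of the two values is $(1-M)^{-1}_{11}$.

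Now average over the independent entries. With
$$f(x)=\sum_r\frac{m_rx^r}{r!},\qquad \xi_{ij}=\bar z_iz_j+\bar z_jz_i+\bar\psi_i\psi_j+\bar\psi_j\psi_i,$$
we get
$$T_k(N;m)=N\,\langle F_N\rangle_{2k},\qquad F_N=\prod_{i<j\le N}f(\xi_{ij}).\tag{6}$$
The subscript means that only monomials of total degree $2k$ are kept. The $\xi_{ij}$ commute with each other.

### 3.2 Recursion relation

For $0\le r<n\le N$, put $F_{n,r}=F_{n-1}\prod_{i\le r}f(\xi_{in})$. Then
$$F_{n,0}=F_{n-1},\qquad F_{n,r}=F_{n,r-1}\,f(\xi_{rn}),\qquad F_{n,n-1}=F_n.\tag{7}$$

The series $F_{n,r}$ is invariant under permutations of the sites $1,\dots,r$, and under permutations of the sites $r+1,\dots,n-1$. So we store only the coefficients of those monomials of degree at most $2k$ whose site monomials are sorted inside each of these two groups. Any other coefficient is recovered by sorting, with the sign produced by reordering the anticommuting variables. Up to degree $2k$, the factor $f(\xi_{rn})$ has $k^{O(1)}$ terms. Each stored coefficient of $F_{n,r}$ is thus obtained from $k^{O(1)}$ coefficients of $F_{n,r-1}$.

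In Eq. (6), only products of even site monomials contribute. All the rearrangements of such a product contribute equally, so the final sum runs over the stored monomials with multinomial weights.

It remains to count what is stored. There are $4j$ site monomials of degree $j\ge1$. Let $U$ be the number of multisets of non-constant site monomials of total degree at most $2k$. For every $s>0$,
$$\log U\le2ks-4\sum_{j\ge1}j\log(1-e^{-sj})=2ks+\sum_{i\ge1}\frac1{i\sinh^2(is/2)}\le2ks+\frac{4\zeta(3)}{s^2}.$$
The choice $s=k^{-1/3}$ gives $\log U\le7k^{2/3}$, and each step stores at most $k^{O(1)}U^2$ coefficients.

Each coefficient is a polynomial in $m$ whose terms are indexed by the partitions of an integer at most $k$. It has $\exp O(\sqrt k)$ terms, with rational coefficients of $O(k\log(kN))$ digits. Running the recursion up to $N=k$ and applying Eq. (3) proves the first part of (I).

For the second part, we give the $m_r$ their numerical values, and note that at most $(4(2k+1)^2)^N$ monomials occur altogether.

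## 4 Closed walks modulo a prime

In this section $q\ge5$ is a prime and $Q=q^L$. Digits are in base $q$, and congruences are modulo $q$. We first show that a pattern with an overloaded vertex drops out of Eq. (2). We then compute $w(G)$ for two families of patterns, using the congruence $F(x)^q\equiv F(x^q)$ for series with integer coefficients.

### 4.1 Bounds for the loads

Suppose that each multiplicity of $G$ is less than $Q$ and has a digit at least equal to $3$. Suppose also that $w(G)/|\mathrm{Aut}\,G|\not\equiv0$. We will show that
$$\mathrm{load}(o)\le2Q-2,\qquad\mathrm{load}(v)\le2Q\quad(v\ne o),\tag{8}$$
and that, for each vertex $v$ and each position $t$,
$$\sum_{e\ni v}(t\text{-th digit of }\mu_e)\le2q.\tag{9}$$

Let $P$ be a Sylow $q$-subgroup of $\mathrm{Aut}\,G$. The number $w(G)/|P|$ of $P$-orbits of walks is not divisible by $q$. In particular walks exist, and all loads are even.

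Take a vertex $v$ fixed by $P$, and cut each walk at its visits to $v$. This produces $r$ excursions from $v$, where $2r=\mathrm{load}(v)$ if $v=o$ and $2r=\mathrm{load}(v)-2$ otherwise. Call *ports* the positions of the steps incident to $v$. These are the first and last step of each excursion and, if $v\ne o$, the first arrival and the last departure.

Write $r=\sum r_tq^t$ in base $q$. Divide the $r$ excursion positions into packets, with $r_t$ packets of size $q^t$. Let $\Gamma$ be the $q$-group generated by the cyclic rotations of the individual packets. It acts on the walks by permuting excursions, and this action commutes with $P$. It must therefore fix some $P$-orbit.

Choose a walk in that orbit. For each edge $e$ at $v$, let $\Pi_e$ be the set of ports at which this walk uses $e$, so that $|\Pi_e|=\mu_e$. Every element of $\Gamma$ acts on the chosen walk as some element of $P$ does. Hence $\Gamma$ permutes the sets $\Pi_e$.

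Suppose that the rotation of one packet moves $\Pi_e$. Then $\Pi_e$ contains no port fixed by this rotation, so it lies among the ports of that packet. These ports form two regular orbits of a cyclic $q$-group. Since $\Pi_e$ is a block of an invariant partition, it meets each orbit either not at all or in a single orbit of its stabilizer. Thus $\mu_e=q^i$ or $2q^i$ for some $i$, and $\mu_e$ has no digit at least $3$. This contradiction shows that every $\Pi_e$ is a union of $\Gamma$-orbits.

Since $\mu_e<Q$, no packet has size $Q$ or more. Hence $r\le Q-1$, which is Eq. (8) at $v$. Next, $\Pi_e$ contains at least $(\mu_e\bmod q^{t+1})$ ports from orbits of size at most $q^t$. There are at most $2(q^{t+1}-1)+2$ such ports in all, and Eq. (9) at $v$ follows.

By Eq. (9), fewer than $q$ edges at $v$ can have the same multiplicity. The orbits of $P$ on the neighbors of $v$ are therefore trivial. The root is fixed by $P$ and $G$ is connected, so every vertex is fixed by $P$. Eqs. (8) and (9) thus hold everywhere.

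We shall use this when $G$ has $n$ vertices and $k=nQ-1$. The loads then add up to $2nQ-2$, so **all the inequalities (8) are equalities**.

### 4.2 Patterns whose digits form forests

Suppose that $\mu_e=\sum_t2a_{e,t}q^t$ with integers $0\le2a_{e,t}<q$. Assume that $a_{e,0}=1$ on a spanning tree and $a_{e,0}=0$ elsewhere. Assume also that, for each $t\ge1$, the edges with $a_{e,t}\ne0$ form a forest. Let $\mathrm{ch}(v)$ be the number of children of $v$ in the spanning tree rooted at $o$. We will show that
$$w(G)\equiv\prod_v\Big(\mathrm{ch}(v)!\prod_{t\ge1}\frac{(\sum_{e\ni v}a_{e,t})!}{\prod_{e\ni v}a_{e,t}!}\Big).\tag{10}$$

Start from Eq. (4) and the factorization
$$\frac{D_o}D\equiv D_oD^{q-1}\prod_{t\ge1}D(x^{q^t})^{q-1}.$$
We speak of loads in a monomial by regarding its exponents as multiplicities. In a monomial of $D$ or $D_o$, every load is $0$ or $2$.

A monomial of $D_oD^{q-1}$ that contributes to $x^\mu$ has exponents $2a_{e,0}+qc_e$ with integers $c_e\ge0$. Its load at $v$ is even, so $\sum_{e\ni v}c_e$ is even. This load is at most $2q$ and $\sum_{e\ni v}a_{e,0}>0$, so $\sum_{e\ni v}c_e<2$. Hence all the $c_e$ vanish. The same argument applies successively to the other factors, because the loads in $D^{q-1}$ are even and less than $2q$. So the factor of index $t$ supplies exactly the $t$-th digits.

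For exponents less than $q$ we may replace $D^{q-1}$ by $1/D$. For $t=0$ we then get, by Eq. (4), the number of walks that cross each edge of the spanning tree twice. This is $\prod_v\mathrm{ch}(v)!$.

For $t\ge1$ we use Eq. (5). Its terms are families of arcs with equal in-degree and out-degree at each vertex. On a forest, such a family uses each edge equally often in the two directions. The coefficient is therefore the product of multinomial coefficients in Eq. (10).

### 4.3 Tetrahedra

Consider the complete graph on four vertices, rooted at a vertex called the *apex*. The three edges at the apex are the *spokes*, and the other three are the *rims*. Give the spokes multiplicities $s=(s_1,s_2,s_3)$ with even sum $2b$, and assume $0<s_i<b<Q$. Give the rim opposite to spoke $i$ the multiplicity
$$Q-b+s_i.\tag{11}$$
The three vertices other than the apex then have load $2Q$. We will show that
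$$w\equiv-2^{Q-b}\gamma(s),\tag{12}$$
where, for any triple $s$ of non-negative integers with even sum $2b$,
$$\gamma(s)=[Z_1^{s_1}Z_2^{s_2}Z_3^{s_3}]\,\Delta^b,\qquad\Delta=Z_1^2+Z_2^2+Z_3^2-2(Z_1Z_2+Z_1Z_3+Z_2Z_3).$$

Let $x_i$ be the variable of spoke $i$ and $y_i$ that of the opposite rim. Let $Y$ be the matrix of the rim triangle, and put $\delta=\det(1-Y)=1-\sum y_i^2-2y_1y_2y_3$. The walks consist of $b$ excursions from the apex, so $w$ is a coefficient of
$$\big(x^{T}(1-Y)^{-1}x\big)^b\equiv\big(x^{T}\mathrm{adj}(1-Y)\,x\big)^b\,\frac{\delta^{Q-b}}{\delta(y^Q)}.$$
The rim multiplicities are less than $Q$, so the denominator can be dropped. What remains is a polynomial of degree $2b+3(Q-b)$ in $y$, and this is exactly the sum of the rim multiplicities. Only the part of top degree matters. With $Z_i=x_iy_i$, that part is $(-\Delta)^b(-2y_1y_2y_3)^{Q-b}$. This proves Eq. (12).

We need three properties of $\gamma$.

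**(a)** *If $s=\sum_ts^{(t)}q^t$, where each triple $s^{(t)}$ is non-negative with even sum $2b_t<q$, then $\gamma(s)\equiv\prod_t\gamma(s^{(t)})$.*

Indeed $\Delta^b\equiv\prod_t\Delta(Z^{q^t})^{b_t}$, and each $\Delta^{b_t}$ has degree less than $q$.

**(b)** *Fix $b$ and $s_3$ with $s_3\le b<q/2$. At most $s_3$ of the triples $(s_1,s_2,s_3)$ with sum $2b$ have $\gamma\equiv0$.*

Their values of $\gamma$ are the $2b-s_3+1$ coefficients of
$$\phi(Z)=[Z_3^{s_3}]\,\big((Z-1)^2-2Z_3(Z+1)+Z_3^2\big)^b.$$
This polynomial has degree less than $q$ and is divisible by $(Z-1)^{2b-2s_3}$. It is non-zero modulo $q$, since $\phi(0)=\pm\binom{2b}{s_3}$. The numbers $(Z\,d/dZ)^i\phi(1)$ vanish for $i<2b-2s_3$. By the Vandermonde determinant, $\phi$ must have more than $2b-2s_3$ non-zero coefficients modulo $q$.

**(c)** *If $h\ge1$ and $2h+2<q$, then $\gamma(h,h,2)\not\equiv0$.*

With $b=h+1$ we have
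$$[Z_3^2]\,\Delta^b=b(2b-1)(Z_1-Z_2)^{2h}+8bh\,Z_1Z_2(Z_1-Z_2)^{2h-2}.$$
This gives $\gamma(h,h,2)=(-1)^{h+1}\frac{2(h+1)}h\binom{2h-2}{h-1}$.

## 5 Lower bounds

In this section we prove the two following statements. Both hold already for inputs with $N\le\sqrt k$.

> **(II)** **Moment** is #P-hard under polynomial-time Turing reductions.
>
> **(III)** Under rETH, **Moment** cannot be solved in time $2^{o(N)}$, nor in time $\exp(k^{1/2-\varepsilon})$ for any $\varepsilon>0$. Under the non-uniform hypothesis, the second bound also holds for algorithms supplied with an arbitrary table depending only on $k$, the length of the table being counted in the running time.

A *network* is a connected simple graph with at least two vertices and with degrees at most $3$, together with a list of allowed *states* at each vertex. A state assigns a bit to each incident edge. A *solution* assigns a bit to every edge so that all the vertices are in allowed states.

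Fix an integer $d\ge2$ and put $L=d+8$. In what follows, the prime $q$ is large enough in terms of $d$. Given a network with $n_0\le q^{d-1}$ vertices, we shall construct, in time polynomial in $q$, an integer $n\le30dn_0$ and integers $0\le m_r<q$ such that
$$C_{k,n}(m)\equiv\text{number of solutions},\qquad k=nQ-1.\tag{13}$$
This occupies Secs. 5.1 to 5.4. Statements (II) and (III) are deduced in Sec. 5.5.

### 5.1 Addresses and words

Take an alphabet $\Sigma$ of size $\lceil q^{1-1/d}\rceil$, and give the vertices distinct *addresses* in $\Sigma^d$. Split the edges greedily into five matchings and orient them. Each matching is a partial injection of addresses, which we extend to a permutation of $\Sigma^d$. This permutation is a product of $2d-1$ permutations, called *stages*, which act only on the coordinates $1,2,\dots,d,\dots,2,1$ respectively (Appendix A.1).

Replace each edge by a path of $2d-1$ edges, one for each stage. The new vertices receive the intermediate addresses, and their allowed states are those in which the two bits are equal. We get a network $H$ with at most $3dn_0$ vertices and the same number of solutions.

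Choose in $H$ a root $o$, a spanning tree, and a proper coloring of the edges with five colors. We define *layers* $t=0,\dots,L-2$ by saying which edges are *active* in them:

- in layer $0$, the edges of the spanning tree;
- in layer $1$, the other edges;
- in layers $2,\dots,6$, the five color classes;
- in layer $6+i$, for $1\le i\le d$, the edges whose stage does not act on coordinate $i$.

The active edges of every layer form a forest. This is clear for the tree and for the color classes. Each of the other layers misses at least one edge of every subdivided path. For layer $1$, the reason is that such a path has at most one edge outside the spanning tree.

For $t\ge1$, let $\rho_t(v)$ be the number of active edges at $v$, and put $\rho_0(v)=\mathrm{ch}(v)$. Thus $0\le\rho_t(v)\le3$.

Put $B=\lfloor q/10^4\rfloor$. We use a set $J$ of integers, the *symbols*, with the following property (Appendix A.2).

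> **(P1)** $J\subset[B,1.01B]$ and $|J|>20d|\Sigma|$. If $cj=\sum c_ij_i$, where $j,j_i\in J$, the integers $c,c_i$ are positive and $c\le22$, then $\sum c_i=c$ and every $j_i$ equals $j$.

An edge of $H$ carrying a bit has a *descriptor*. It consists of its matching, its stage, the value before that stage of the coordinate acted upon, and the bit. We encode the descriptors and one additional *blank* by distinct symbols. Separately, we encode the letters of $\Sigma$ by distinct symbols.

The *word* of an edge with a bit has an entry $j_t$ in each layer where the edge is active. This entry is $1$ in layer $0$ or $1$, the descriptor in the color layer, and the common $i$-th coordinate of the two endpoints in layer $6+i$. The word determines the edge and the bit, because at a given stage the paths of one matching have distinct addresses.

The *word* of a vertex $v$ in an allowed state $\tau$ has an entry in every layer. It has $j_0=j_1=1$. In each color layer it has the descriptor of the incident edge of that color, or the blank if there is none. In the remaining layers it has the address of $v$. The words of the incident edges are restrictions of this word. It therefore determines those edges and their bits, and hence $v$ and $\tau$.

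### 5.2 Multiplicities

Let $K$ be the graph made of three tetrahedra with a common apex. It has $10$ vertices and $18$ edges. Attach a copy of $K$, called a *cluster*, by its apex to each vertex of $H$. Call the result $\widehat H$, and let $n\le30dn_0$ be its number of vertices. The clusters serve to raise all the loads to the values in Eq. (8).

For $g=1,2,3$ we use a triple of integers $\sigma_g$ with even sum $2\beta_g$, where $\beta_1+\beta_2+\beta_3=q-1$. Define
$$S_1(j,\rho)=\sigma_1+\big(-2(8+\rho)j,\;2j,\;2j\big),\qquad S_g(j,\rho)=\sigma_g+(2j,2j,2j)\quad(g=2,3).$$
The $\sigma_g$ are chosen in Appendix A.2, together with $J$, so that the following holds.

> **(P2)** For $j\in J\cup\{1\}$ and $0\le\rho\le3$, each triple $S_g(j,\rho)$ has entries at least $B$, sum less than $q$, and $\gamma\not\equiv0$.

Let $h_1,h_2,h_3$ be integers with sum $q-4$, as nearly equal as possible.

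A *label* is either an edge of $H$ with a bit, or an edge of the cluster at $v$ with an allowed state $\tau$ of $v$. The word of a cluster label is that of $(v,\tau)$. Each label receives a *value*, as follows.

- An edge of $H$ has value $\sum2j_tq^t$, summed over its active layers.
- The three spokes of the $g$-th tetrahedron at $v$ have the values
$$\sum_{t=0}^{L-2}S_g\big(j_t,\rho_t(v)\big)\,q^t+(h_g,h_g,2)\,q^{L-1}.\tag{14}$$
- The rims have the values (11).

In each tetrahedron, $(h_g+1)q^{L-1}\le b<Q/2$. Hence $s_i<b$, and the rims lie strictly between $Q/2$ and $Q$. In particular, every value is less than $Q$ and has a digit at least equal to $B$.

For an edge $\kappa$ of $K$, let $A_\kappa$ be the value obtained by formally setting all the $j_t$ to zero. Every value then has the form
$$A_\kappa+\sum_{t=0}^{L-2}c_t\,j_t\,q^t,\tag{15}$$
where the first term is absent for edges of $H$. We call the first spoke of the first tetrahedron the *master* spoke. The coefficients are:

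| Edge | $c_t$ |
|---|---|
| edge of $H$ | $2$ if active, $0$ otherwise |
| master spoke | $-2(8+\rho_t(v))$ |
| the eight other spokes | $2$ |
| rim opposite to the master spoke | $-(10+\rho_t(v))$ |
| the two other rims of the first tetrahedron | $8+\rho_t(v)$ |
| the six remaining rims | $-1$ |

The $A_\kappa$ add up to $2Q-2$ at the apex of $K$, and to $2Q$ at each of its other vertices.

Let $u$ be a vertex of the cluster at $v$, possibly $v$ itself. An allowed state of $v$ puts a label on every edge of $\widehat H$ at $u$. We call this set of labels a *star at $u$*. By the table, the values of a star add up to $2Q$, except for a star at $o$, where they add up to $2Q-2$. Indeed, at an apex all the terms $c_tj_t$ cancel, apart from the $2$ contributed in layer $0$ by the edge to the parent. We discard any label that belongs to no star.

Put $R=3\cdot10^4L$. The last requirement on the $\sigma_g$, also met in Appendix A.2, is the following.

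> **(P3)** Suppose that integers $0\le x_\kappa\le R$ satisfy $\sum_\kappa x_\kappa A_\kappa\equiv E$ for some integer $E$ with $|E|\le22R+2$. Then there are rationals $y_u$, indexed by the vertices of $K$, such that $x_{uu'}=y_u+y_{u'}$ on every edge.

### 5.3 Recognition of the stars

We will show that *any collection of at most $R$ labels, repetitions allowed, whose values add up to $2Q$ or $2Q-2$, is a star.*

Let $x_\kappa$ be the number of cluster labels in the collection that lie on a copy of the edge $\kappa$. Let $E_t$ be the sum of $c_tj_t$ over the collection. Then
$$\sum_\kappa x_\kappa A_\kappa+\sum_{t=0}^{L-2}E_tq^t\in\{2Q,\,2Q-2\}.\tag{16}$$
Here $|E_0|,|E_1|\le22R$, and the second sum is $O(Q/q)$.

**First we determine the $x_\kappa$.** Reducing Eq. (16) modulo $q$ and applying (P3) gives numbers $y_u$. Every vertex of $K$ lies in a triangle, so $2y_u$ is an integer and $|y_u|\le R$. Since $K$ is connected, the ten integers $2y_u$ are all even or all odd. In both cases $Y=\sum y_u$ is an integer. The first sum in Eq. (16) equals $2QY-2y_{\rm apex}$, and therefore $Y=1$.

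The sum of $y$ over a rim triangle is half a sum of three $x_\kappa$. It is non-negative, and in the odd case it is at least $1/2$. Suppose that some $y_u$ is negative. In a tetrahedron containing $u$, the three other vertices have $y\ge|y_u|$, so this tetrahedron contributes at least $2|y_u|$ to $Y$. Adding the two other rim triangles gives $Y\ge2$ in both cases, which is impossible.

So all the $y_u$ are non-negative, and the odd case would give $Y\ge5$. Hence $y$ is the indicator of a single vertex $u$ of $K$. The collection contains one cluster label for each edge of $K$ at $u$, and no other cluster label.

**Next we exclude carries.** Eq. (16) now says that $\sum E_tq^t$ is $0$ or $2$ if $u$ is the apex, and $0$ or $-2$ otherwise. Since $E_0$ and $E_1$ are bounded, $E_0$ equals this number and $E_1=0$.

In any layer, the negative coefficients of the cluster labels total at most $22$ in absolute value, and so do their positive coefficients. Each label of $H$ contributes $2$ to $E_0+E_1$, so there are at most $23$ such labels. It follows that $|E_t|\le68\cdot1.01B<q$ for all $t$. By induction, $E_t=0$ for every $t\ge1$.

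**Finally we compare the words.** If $u$ is a non-apex vertex of the second or third tetrahedron, the cluster coefficients are $2,-1,-1$. Then $E_0+E_1\le0$ shows that there is no label of $H$, so exactly one coefficient in each layer is positive. For every other $u$, exactly one coefficient in each layer is negative.

In both cases (P1) applies to the equation $E_t=0$, for each $t\ge2$. It shows that the coefficients add up to zero, and that all the labels with $c_t\ne0$ have the same symbol $j_t$. The cluster labels thus have the same word, and belong to one pair $(v,\tau)$.

If $u$ is not the apex, their coefficients already add up to zero. No label of $H$ is then active in any color layer, so there is none.

If $u$ is the apex, their coefficients add up to $-2\rho_t(v)$. There is then exactly one label of $H$ for each color present at $v$, and none for the other colors. The word of this label is a restriction of the word of $(v,\tau)$. It is therefore the edge of that color at $v$, with the bit prescribed by $\tau$. In all cases the collection is a star.

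As a consequence, *distinct labels have distinct values*. Indeed, replace one label of a star by a label of equal value. The result is again a star. It shares at least two cluster labels with the first, and these determine the vertex and the state. So the two stars, and hence the two labels, coincide.

### 5.4 Counting the solutions

For $1\le r\le k$, set $m_r=0$ unless $r$ is the value of a label. Consider a pattern $G$ whose term in Eq. (2) is not divisible by $q$. Its multiplicities are values of labels, so Sec. 4.1 applies. The root has load $2Q-2$, and all the other vertices have load $2Q$. By Eq. (9), every degree is at most $2qL/B\le R$.

By Sec. 5.3, the labels around each vertex of $G$ form a star at some vertex $u$ of $\widehat H$. Call $u$ the type of that vertex, and let $n_u$ be the number of vertices of type $u$. The loads show that $n_o=1$. For an edge $uu'$ of $\widehat H$, the sum $n_u+n_{u'}$ is twice the number of edges of $G$ carrying a label of $uu'$. Since $\widehat H$ is connected, every $n_u$ is odd. Both graphs have $n$ vertices, so every $n_u$ equals $1$.

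Thus $G$ is the graph $\widehat H$ with one label on each edge. The labels of a cluster share one state, and adjacent states agree on their common bit. This is a solution of $H$. Conversely, each solution gives such a pattern. Different solutions give different sets of multiplicities. These patterns have no non-trivial automorphism, because their multiplicities are distinct.

We now compute $w(G)$. Deleting from a walk its excursions into the tetrahedra leaves a walk on $H$, which makes $r_v=\sum_t\rho_t(v)j_tq^t$ excursions from $v$. The full walk is recovered by choosing a walk in each of the three tetrahedra at $v$, and interleaving their $b_1,b_2,b_3$ excursions with these $r_v$. Let $s^{[g]}$ denote the triple (14). Eqs. (10) and (12) give $w(G)\equiv\prod_{v\in H}\omega(v,\tau_v)$, where
$$\omega(v,\tau)=\prod_{t=0}^{L-2}\frac{(\rho_t(v)j_t)!}{(j_t!)^{\rho_t(v)}}\;\cdot\;\frac{(r_v+b_1+b_2+b_3)!}{r_v!\,b_1!\,b_2!\,b_3!}\;\cdot\;\prod_{g=1}^3\big(-2^{Q-b_g}\gamma(s^{[g]})\big).\tag{17}$$

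This integer depends only on $v$ and $\tau$, and none of its three factors is divisible by $q$:

- In the first, $\rho_t(v)j_t<q$.
- In the second, the digits of $r_v,b_1,b_2,b_3$ add up to $q-1$ in every position, so Lucas's theorem applies.
- For the third, use (P2) with properties (a) and (c) of Sec. 4.3.

If $r$ is the value of the master spoke of $(v,\tau)$, let $m_r$ be the inverse of $\omega(v,\tau)$ modulo $q$. For the values of all other labels, let $m_r=1$. Each solution then contributes $1$ modulo $q$ to Eq. (2). This proves Eq. (13).

### 5.5 Return to probability laws

The integers $m_r$ just constructed are not the moments of a probability law. By solving a Vandermonde system, we find a signed measure $\lambda$ on $\{0,\dots,k\}$ with moments $1,m_1,\dots,m_k$. Its weights $\lambda_i$ are rationals with $k^{O(1)}$ digits. Let $\nu_0$ be the uniform law on $\{0,\dots,k\}$. Then
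$$\nu_\theta=(1-\theta)\nu_0+\theta\lambda$$
is a probability law for $0\le\theta\le1/\big(2(k+1)(1+\max|\lambda_i|)\big)$.

The moment $T_k$ for $\nu_\theta$ is a polynomial in $\theta$ of degree at most $k$. Its values at $k+1$ equally spaced points of this interval determine its value at $\theta=1$. By Eq. (3), polynomially many instances of **Moment** thus determine $C_{k,n}(m)$. They all have length $k^{O(1)}$. They also satisfy $N\le n\le\sqrt k$, because $n<Q$.

Now take a 3-CNF formula with $\ell$ clauses, in which every variable occurs. Make one vertex for each clause and one for each occurrence of a variable. Join each occurrence to its clause, and join the occurrences of each variable in a path. An occurrence requires all its bits to be equal, and a clause requires its bits to satisfy it.

The connected components are networks with at most $4\ell$ vertices. The number of solutions of the formula is the product of their numbers of solutions. So we can compute it modulo any large prime $q$ with $q^{d-1}\ge4\ell$.

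To prove (II), take $d=2$. The formula has at most $2^{3\ell}$ solutions. Their number is determined by its residues modulo $3\ell+1$ primes of size polynomial in $\ell$.

To prove (III), take a formula with at most one solution, so that one residue decides satisfiability. With the least admissible prime,
$$N=O(\ell),\qquad k=O\big(\ell^{\,2+9/(d-1)}\big).$$
If $d\ge1+3/\varepsilon$, then $k^{1/2-\varepsilon}=o(\ell)$. Either running time in (III) would therefore contradict $(\ast)$. For a given $\ell$, only polynomially many values of $k$ occur. Their tables can all be built into one circuit of size $2^{o(\ell)}$, which proves the last part of (III).

## 6 Conclusion

We have bounded from both sides the cost of the exact moments of weighted random incidence matrices.

For every law of the entries, including that of the unweighted graph, we obtained:

- An algorithm that gives the $k$-th moment as an explicit polynomial in time $\exp O(k^{2/3})$, in place of $k^{(1+o(1))k}$.

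When the law is part of the input, we obtained:

- A proof that the computation is #P-hard. Unless all #P functions are computable in polynomial time, the efficient recursions known for Gaussian matrices and for the finite connectivity limit have no counterpart for general laws at finite $N$.
- The exact exponent for $N\le\sqrt k$. Statement (I) gives time $\exp O(\sqrt k\log k)$, and under rETH the exponent $1/2$ cannot be lowered.
- The exact exponent after precomputation, for all $N$. The polynomial (1) has $\exp O(\sqrt k)$ terms, and once it is tabulated the moment is found by substitution. Under the non-uniform hypothesis, no other table allows a smaller exponent.

Two questions are left open. The first is the cost without a table when $N$ is much larger than $\sqrt k$, where our bounds leave a gap between the exponents $1/2$ and $2/3$.

The second is whether the moments of the unweighted graph can be computed in polynomial time. Statements (II) and (III) do not cover that model, and a result of the same kind should not be expected for it. Its table has only $O(k^2)$ entries of polynomial length, so NP-hardness would give polynomial-size circuits for all of NP.

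## Appendix A: Choice of the parameters

### A.1 Routing

We recall the argument behind Beneš routing [12]. Let $\pi$ be a permutation of $\Sigma^d$, and call the last $d-1$ coordinates of an address its *tail*. For each address $x$, join the tail of $x$ to the tail of $\pi(x)$. This defines a $|\Sigma|$-regular bipartite multigraph on two copies of $\Sigma^{d-1}$. By König's theorem, it has a proper edge coloring by $\Sigma$, which can be found in polynomial time.

The first stage replaces the first coordinate of $x$ by the color of its edge. Within each color the tails must then be permuted, which takes $2d-3$ stages by induction. The last stage replaces the color by the first coordinate of $\pi(x)$. The first and last stages are permutations because the coloring is proper.

### A.2 Symbols and spoke digits

We start with Behrend's construction [13]. Put $r=\lfloor\sqrt{\log B}\rfloor$, and let $a$ be the largest integer with $(22a)^r\le B/100$. Among the numbers $B+\sum_{i<r}u_i(22a)^i$ with $0\le u_i<a$, keep those for which $\sum u_i^2$ takes its most frequent value. They form a set $J_0\subset[B,1.01B]$ of size at least $a^{r-2}/r=q^{1-o(1)}$.

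Consider a relation $cj=\sum c_ij_i$ in $J_0$ with positive coefficients and $c\le22$. The narrowness of the interval forces $\sum c_i=c$. After $B$ is subtracted from each number, there are no carries in base $22a$, so the relation holds for the vectors $(u_i)$. These vectors lie on a sphere, so they are all equal.

Next choose eight integers independently and uniformly in the ranges
$$\beta_1,\beta_2\in[0.32q,\,0.34q],\qquad\sigma_{g1}\in[0.2q,\,0.4q],\qquad\sigma_{g3}\in[B,2B]\qquad(g=1,2,3).$$
They determine $\beta_3$ and the $\sigma_{g2}$. For $j\in J_0\cup\{1\}$, every triple $S_g(j,\rho)$ has entries at least $B$, third entry at most $5B$, and sum between $q/2$ and $q$.

Call $j$ *bad* if one of its six triples has $\gamma\equiv0$. Varying $\sigma_{g1}$ changes neither the sum nor the third entry of a triple. By property (b), $j$ is bad with probability at most $6\cdot5B/(0.19q)<0.02$. By Markov's inequality, with probability at least $0.94$ the number $1$ is not bad and at least half of $J_0$ is not bad. We take for $J$ the elements of $J_0$ that are not bad. Then (P1) and (P2) hold for large $q$.

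It remains to obtain (P3). Modulo $q$, the number $A_\kappa$ is $\sigma_{gi}$ for a spoke and $\sigma_{gi}-\beta_g$ for the opposite rim. These are affine functions of the eight parameters, with bounded integer linear coefficients. Their linear part maps $\mathbb Q^8$ injectively into the space $V$ of functions on the edges of $K$ that have zero sum at every vertex.

Since $K$ is connected and not bipartite, $\dim V=18-10=8$, so the image is all of $V$. The orthogonal complement of $V$ consists precisely of the vectors $(y_u+y_{u'})$.

If $x$ is not of this form, some parameter therefore appears in this expression for $\sum x_\kappa A_\kappa$ with a non-zero coefficient of size $O(R)$. This coefficient is invertible modulo $q$, so each residue is taken with probability $O(1/q)$. The number of pairs $(x,E)$ in (P3) depends only on $d$. Hence (P3) fails with probability $O(1/q)$.

Parameters satisfying (P1), (P2) and (P3) thus exist for every large prime $q$. They can be found deterministically in time polynomial in $q$, by testing at most $q^8$ choices.

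## References

[1] M. Bauer and O. Golinelli, *Random incidence matrices: moments of the spectral density*, J. Stat. Phys. 103 (2001) 301; cond-mat/0007127.

[2] J. Harer and D. Zagier, *The Euler characteristic of the moduli space of curves*, Invent. Math. 85 (1986) 457.

[3] M. Ledoux, *A recursion formula for the moments of the Gaussian orthogonal ensemble*, Ann. Inst. H. Poincaré Probab. Statist. 45 (2009) 754.

[4] A. Khorunzhy, B. Khoruzhenko and L. Pastur, *Asymptotic properties of large random matrices with independent entries*, J. Math. Phys. 37 (1996) 5033.

[5] N. Enriquez and L. Ménard, *Asymptotic expansion of the expected spectral measure of Wigner matrices*, arXiv:1506.03002.

[6] O. Khorunzhy, M. Shcherbina and V. Vengerovsky, *Eigenvalue distribution of large weighted random graphs*, J. Math. Phys. 45 (2004) 1648.

[7] E.-M. Hainzl and É. de Panafieu, *Tree walks and the spectrum of random graphs*, arXiv:2405.08347.

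[8] G. Brightwell and P. Winkler, *Counting Eulerian circuits is #P-complete*, Proc. ALENEX/ANALCO (2005).

[9] A. D. Mirlin and Y. V. Fyodorov, *Universality of level correlation function of sparse random matrices*, J. Phys. A 24 (1991) 2273.

[10] E. Panzer and K. Yeats, *Feynman symmetries of the Martin and $c_2$ invariants of regular graphs*, arXiv:2304.05299.

[11] L. Chen, K. Jansen and G. Zhang, *On the optimality of exact and approximation algorithms for scheduling problems*, arXiv:1310.0398.

[12] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press (1965).

[13] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Natl. Acad. Sci. USA 32 (1946) 331.

[14] A. Abboud, K. Lewi and R. Williams, *Losing weight by gaining edges*, Proc. ESA (2014).

[15] P. A. MacMahon, *Combinatory Analysis*, vol. 1, Cambridge University Press (1915).

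[16] L. G. Valiant, *The complexity of enumeration and reliability problems*, SIAM J. Comput. 8 (1979) 410.

[17] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. 63 (2001) 512.

[18] C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi, *The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs*, J. Comput. System Sci. 74 (2008) 386.
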